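# Sharp Datalengths for Support Recovery of Periodic Mixtures with Nested Periodic Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden periods of a periodic mixture can be read from the support of its representation in a nested periodic dictionary (NPD). Saidi and Atia gave a coherence condition under which basis pursuit (BP) and orthogonal matching pursuit (OMP) recover this representation. They left open the gap between that condition and the actual performance of the algorithms. We close this gap to leading order for noise-free, worst-case recovery with the Farey dictionary. Let $k$ be the sparsity level and $P\gg k$ the largest period in the dictionary. BP needs exactly $2k$ samples for one hidden period, and $(1/4+o(1))k^2$ samples for any fixed larger number. OMP needs on the order of $k\sqrt{P\log k}$ and $k^{3/2}P^{1/2}$ samples, respectively, and we determine both leading constants. The coherence condition requires polynomially more samples than either algorithm. We also prove that, with two or more hidden periods, no NPD improves on the order $k^2$, even with weighted or block norms.

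**Index Terms:** Nested periodic dictionary, Farey dictionary, basis pursuit, orthogonal matching pursuit, support recovery conditions

## I. Introduction

Many signals in biology, medicine and astronomy are superpositions of a few repeating patterns whose periods must be inferred from a short record. Such a periodic mixture has the form

$$y(n)=y_1(n)+\dots+y_m(n),\qquad y_i(n+p_i)=y_i(n),$$

where none of the hidden periods $p_1,\dots,p_m\le P$ divides another. Only $L$ consecutive samples are observed.

The authors of [2] introduced NPDs, in which mixtures have sparse representations whose supports reveal the hidden periods. The main examples are the Farey dictionary [3] and the Ramanujan periodicity transform (RPT) dictionary. The datalength needed to identify the periods, regardless of the algorithm, was studied in [4]. The robustness of the Lasso with the RPT dictionary was studied in [5].

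The closest work is that of Saidi and Atia [1]. Their main theorem states that BP and OMP recover every mixture of $m$ periods with sparsity level $k$ if two coherence measures satisfy $\zeta_{k,m}+\nu_{k,m}<1$. The condition is checked numerically for each dictionary, and it is not necessary.

For the Farey dictionary, guarantees also follow from super-resolution theory [6]. In [7, Theorem 2.2], it is shown that total variation minimization, and hence BP, succeeds when $L=2f_c+1$, $f_c\ge10^3$, and the frequencies are separated by $1.26/f_c$. This gives $L\approx2.52k$ for one period and $L\approx0.63k^2$ for several. By [8], the constant $1.26$ cannot be lowered below $1$, so a theorem that uses only the minimum separation cannot give less than about $k^2/2$. For OMP over a continuum of frequencies, the required separation depends on the dynamic range of the coefficients [9].

Our contributions are as follows.

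- We give explicit sufficient datalengths for BP and OMP with the Farey dictionary, valid for all coefficients. The BP bound does not depend on $P$, and it transfers to every NPD through a change of basis.
- We prove matching converses, including the leading constants. The BP threshold $k^2/4$ is half of the best value that separation alone could give.
- We show that the condition of [1] overestimates the BP threshold by at least a factor of order $P^{2/3}$ for $m=1$, and $(P/k)^{2/3}$ for $m\ge2$.
- We prove a converse for all NPDs. In particular, recovering all mixtures of two periods by BP or OMP with an $L\times N$ NPD requires $L\ge N/2-1$.

### A. Notation and paper organization

We write $e(t)=e^{2\pi\mathrm it}$, and $d(s,t)$ for the distance on $\mathbb R/\mathbb Z$. The Euler totient is $\phi$, and $\Phi(Q)=\sum_{q\le Q}\phi(q)\sim3Q^2/\pi^2$. The reduced denominator of a rational $\theta$ is $q(\theta)$, and $\mathcal F_Q=\{\theta\in[0,1):q(\theta)\le Q\}$. For a matrix, $\mathbf A^*$ is the adjoint, $\mathbf A^\dagger$ the pseudo-inverse, $\mathbf A_S$ the restriction to the columns in $S$, and $\|\mathbf A\|_{1,1}$ the largest $\ell_1$-norm of a column. Logarithms are natural.

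Section II gives the background. Section III states the results, Section IV compares them with the figures reported in [1], and Section V concludes.

## II. Background and Preliminaries

### A. Sparse recovery conditions

Given $\mathbf y=\mathbf K\mathbf x$, where $\mathbf K$ has unit-norm columns $\mathbf k_j$, BP minimizes $\|\mathbf z\|_1$ subject to $\mathbf K\mathbf z=\mathbf y$. We say that *BP succeeds on $S$* if every $\mathbf x$ supported in $S$ is the unique minimizer. We say that *OMP succeeds on $S$* if, for every such $\mathbf x$ and every way of breaking ties, it selects only atoms in $S$ and returns $\mathbf x$.

By [10], OMP succeeds on $S$ if and only if $\mathbf K_S$ is injective and the exact recovery condition (ERC)

$$\max_{j\notin S}\|\mathbf K_S^\dagger\mathbf k_j\|_1<1\tag{1}$$

holds. In that case BP succeeds as well. The necessity of (1) is seen by choosing $\mathbf y$ in the range of $\mathbf K_S$ so that $\mathbf K_S^*\mathbf y$ is the sign vector of $\mathbf K_S^\dagger\mathbf k_j$.

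### B. Nested periodic dictionaries

An NPD has $N=\Phi(P)$ atoms, grouped into blocks $I_1,\dots,I_P$ with $|I_q|=\phi(q)$. Each atom is a periodic sequence restricted to $0\le n<L$. For each $p\le P$, the sequences indexed by $S_p=\bigcup_{q|p}I_q$ form a basis of the $p$-periodic sequences [2].

The Farey dictionary $\mathbf F$ has the atoms $\mathbf f_\theta$, $\theta\in\mathcal F_P$, where for real $t$

$$\mathbf f_t=L^{-1/2}\Big(e\big((n-\tfrac{L-1}2)t\big)\Big)_{0\le n<L},\qquad \mathbf f_s^*\mathbf f_t=D(t-s),\qquad D(t)=\frac{\sin\pi Lt}{L\sin\pi t}.$$

The centering multiplies each atom by a unimodular constant and affects neither algorithm. For this dictionary, $S_p=\{a/p:0\le a<p\}$. Hence $|S_p\cap S_{p'}|=\gcd(p,p')$, and distinct points $s\in S_p$, $s'\in S_{p'}$ satisfy $d(s,s')\ge1/\operatorname{lcm}(p,p')$.

Let $\mathbf K$ be any NPD. The infinite sequence underlying $\mathbf f_\theta$ has a coefficient vector $\mathbf b_\theta$ in $\mathbf K$, supported in $S_{q(\theta)}$. Distinct exponentials are linearly independent, so $\mathbf B=[\mathbf b_\theta]$ is invertible and

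$$\mathbf F=\mathbf K\mathbf B.\tag{2}$$

Moreover, $\mathbf B$ maps the vectors supported in any union of sets $S_p$ onto the vectors supported in the same union.

### C. Classical tools

1. *Farey neighbors* [11, Ch. III]. Consecutive points of $\mathcal F_Q$ on the circle have coprime denominators $q,q'$ with $q+q'>Q$, and the gap between them is $1/(qq')$. Every coprime pair $q,q'\le Q$ with $q+q'>Q$ occurs in this way.
2. *Large sieve* [12]. If $\psi(t)=\sum_{0\le l<n}a_le(lt)$, then $\sum_{\theta\in\mathcal F_Q}|\psi(\theta)|^2\le(n+Q^2)\sum_l|a_l|^2$.
3. *Bernstein–Szegő inequality* [13]. Let $g$ be a real exponential sum with angular frequencies in $[-\tau,\tau]$, and let $M=\sup|g|>0$. Then $g'^2+\tau^2g^2\le\tau^2M^2$, so $\arcsin(g/M)$ is $\tau$-Lipschitz.

## III. Problem Setup and Main Results

We use the signal classes and coherence measures of [1]. The proofs are given in the appendices.

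**Definition 1.** For $\mathcal T\subseteq\{1,\dots,P\}$, let $S_{\mathcal T}=\bigcup_{p\in\mathcal T}S_p$. The class $\mathbb Q_k(m)$ consists of the sets $\mathcal T$ of $m$ periods, none dividing another, with $|S_{\mathcal T}|\le k$. Further,

$$\zeta_{k,m}=\max_{\mathcal T\in\mathbb Q_k(m)}\max_{i\notin S_{\mathcal T}}\sum_{j\in S_{\mathcal T}}|\mathbf k_i^*\mathbf k_j|,\qquad \nu_{k,m}=\max_{\mathcal T\in\mathbb Q_k(m)}\max_{i\in S_{\mathcal T}}\sum_{j\in S_{\mathcal T}\setminus\{i\}}|\mathbf k_i^*\mathbf k_j|.$$

An algorithm *succeeds on $\mathbb Q_k(m)$* if it succeeds on $S_{\mathcal T}$ for every $\mathcal T$ in this class. Theorem 1 of [1] shows that (1) holds throughout $\mathbb Q_k(m)$, so that both algorithms succeed, if

$$\zeta_{k,m}+\nu_{k,m}<1.\tag{3}$$

### A. Explicit recovery guarantees

**Theorem 1 (Recovery condition for BP).** *Let $\mathcal T\in\mathbb Q_k(m)$ and $\sigma=\sum_{p\in\mathcal T}p$. With the Farey dictionary, BP succeeds on $S_{\mathcal T}$ whenever*

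$$L\ge\frac{k^2}4+2m\sigma.\tag{4}$$

*If $\mathcal T=\{p\}$, it suffices that $L\ge2p$. If $\mathcal T=\{p_1,p_2\}$, it suffices that $L\ge\operatorname{lcm}(p_1,p_2)+2(p_1+p_2)$.*

The second term in (4) is $o(k^2)$ uniformly in $m$. Indeed, $\sum_{p\in\mathcal T}\phi(p)\le k$ gives $\sigma=O(k\log\log k)$, and $m^2\le2\sigma$. By (2), the guarantee carries over to every NPD.

**Corollary 2.** *Let $\mathbf K$ be any NPD, and let $L$ satisfy one of the conditions of Theorem 1. Every $\mathbf x$ supported in $S_{\mathcal T}$ is the unique minimizer of $\|\mathbf B^{-1}\mathbf z\|_1$ subject to $\mathbf K\mathbf z=\mathbf K\mathbf x$.*

The guarantee for OMP uses quantities that depend on the support but not on $L$ or $P$.

**Definition 2.** For $S\subseteq\mathcal F_P$ with $|S|\ge2$ and $s\in S$, let

$$H(s)=\sum_{s'\in S\setminus\{s\}}\frac{\pi}{|\sin\pi(s-s')|},\qquad H=\max_{s\in S}H(s),\qquad\Gamma=\max_{s\in S}q(s)H(s).$$

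**Theorem 3 (Recovery condition for OMP).** *With the Farey dictionary, OMP succeeds on $S$ whenever*

$$L\ge\max\Big\{5H,\;H+\frac{\sqrt6}{\pi}\sqrt{P\,\Gamma}\Big\}.\tag{5}$$

### B. Sharp datalengths

Conditions (1) and (3) need not be monotone in $L$. We therefore measure the length from which each guarantee holds permanently.

**Definition 3.** For the Farey dictionary, $L_{\rm BP}$ is the least $L_0$ such that BP succeeds on $\mathbb Q_k(m)$ for all $L\ge L_0$. We define $L_{\rm OMP}$ in the same way for OMP, and $L_{\rm coh}$ for condition (3).

Thus $L_{\rm BP}\le L_{\rm OMP}\le L_{\rm coh}$.

**Theorem 4 (Sharp datalengths).** *Fix $m$, and let $k\to\infty$ and $P/k\to\infty$. Then the following hold.*

| | $m=1$ | $m\ge2$ |
|---|---|---|
| $L_{\rm BP}$ | $2k$ | $\big(\frac14+o(1)\big)k^2$ |
| $L_{\rm OMP}$ | $\big(\frac{\sqrt{12}}\pi+o(1)\big)k\sqrt{P\log k}$ | $\big(\frac{\sqrt8}{3\pi}+o(1)\big)k^{3/2}P^{1/2}$ |
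| $L_{\rm coh}$ | $\Omega\big(kP^{2/3}(\log k)^{1/3}\big)$ | $\Omega\big(k^{4/3}P^{2/3}\big)$ |

*For $m=1$, the identity $L_{\rm BP}=2k$ holds for all $P>k\ge1$.*

The lower bounds remain valid for vectors whose support is all of $S_{\mathcal T}$. For BP, an inequality $\|\mathbf x+\mathbf h\|_1\le\|\mathbf x\|_1$ persists when zero entries of $\mathbf x$ are made nonzero. For OMP, our examples violate (1) strictly, so failure persists under small perturbations.

### C. A converse for every NPD

The bases within an NPD can be chosen with great freedom, and one may also weight the atoms or penalize whole blocks. The next theorem shows that none of these choices avoids the quadratic datalength.

**Theorem 5 (Universal converse).** *Let $\mathbf K$ be any $L\times N$ NPD, and let $3\le Q\le P$. Let $\|\mathbf z\|=\sum_q\|\mathbf z_{I_q}\|_{(q)}$, with an arbitrary norm on each block. Suppose that for all coprime $q,q'\in[2,Q]$, every $\mathbf x$ supported in $S_q\cup S_{q'}$ is the unique minimizer of $\|\mathbf z\|$ subject to $\mathbf K\mathbf z=\mathbf K\mathbf x$. Then*

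$$L\ge\tfrac12\Phi(Q)-1.\tag{6}$$

*Consequently, for fixed $m\ge2$ and any $P\ge k$, success of BP or OMP on $\mathbb Q_k(m)$ with any NPD requires $L\ge\big(\frac3{8\pi^2}-o(1)\big)k^2$.*

Taking $Q=P$ gives the bound $L\ge N/2-1$ stated in the introduction. Theorems 1 and 5 also show that, for fixed $m\ge2$, the Farey dictionary with BP is optimal among all NPDs up to a factor $2\pi^2/3+o(1)$.

## IV. Numerical Comparison

We evaluate Theorem 1 at the parameters used in [1]. For $m=2$, the greatest common divisor $c$ of the two periods satisfies $1\le c\le k/4$, and the required length is at most $(k+c)^2/(4c)+2(k+c)$. This is convex in $c$, so only the endpoints need to be checked.

| Farey dictionary | Reported in [1] (BP and OMP) | Theorem 1 (BP) |
|---|---|---|
| $m=1$, all $p\le P=100$ | ERC verified at $L=1915$ | every $L\ge200$ |
| $m=2$, $P=100$, $L=1915$ | $k\le53$ | $k\le82$ |
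| $m=2$, $P=20$, $L=100$ | $k\le11$ | $k\le15$ |

The last column remains valid when $P$ is increased. The gain of Theorem 3 over (3) is asymptotic, and we claim none at these sizes.

For the RPT dictionary, the inner products between the first atom of period $15$ and the other seven tend to $(1,1,-2,1,-4,-2,1)/8$ as $L\to\infty$. Their absolute values sum to $3/2$. Hence, for $m=1$ and $k,P\ge15$, condition (3) fails at all large lengths. Corollary 2 recovers the RPT coefficients from $2k$ samples.

## V. Discussion and Conclusion

We determined the worst-case datalengths of BP and OMP with the Farey dictionary to leading order. Although (3) treats the two algorithms together, their thresholds differ polynomially. Enlarging the dictionary does not affect the guarantee for BP, whereas OMP needs a length proportional to $\sqrt P$. The quadratic barrier for mixtures is a limitation of these algorithms, since Prony's method identifies any $k$ exponentials from $2k$ exact samples.

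Several questions remain. The best constant over all NPDs lies between $3/(8\pi^2)$ and $1/4$. We have not determined the thresholds of unmodified BP and OMP with the RPT dictionary. Noise, and OMP runs that select wrong atoms and later cancel them, are not treated here.

## References

[1] P. Saidi and G. K. Atia, "Support recovery of periodic mixtures with nested periodic dictionaries," arXiv:2110.13200.

[2] S. V. Tenneti and P. P. Vaidyanathan, "Nested periodic matrices and dictionaries: New signal representations for period estimation," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[3] P. P. Vaidyanathan and P. Pal, "The Farey-dictionary for sparse representation of periodic signals," in *Proc. ICASSP*, 2014.

[4] S. V. Tenneti and P. P. Vaidyanathan, "Minimum data length for integer period estimation," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[5] Z. Chen and H.-T. Wu, "When Ramanujan meets time-frequency analysis in complicated time series analysis," arXiv:2004.00076.

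[6] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[7] C. Fernandez-Granda, "Super-resolution of point sources via convex programming," *Inf. Inference*, vol. 5, 2016.

[8] M. Ferreira Da Costa and W. Dai, "A tight converse to the spectral resolution limit via convex programming," arXiv:1801.04761.

[9] Y. Han, Z. Huang, Y. Wang, and R. Zhang, "Performance analysis of OMP in super-resolution," arXiv:2208.09111.

[10] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford Univ. Press, 2008.

[12] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.

[13] R. J. Duffin and A. C. Schaeffer, "Some inequalities concerning functions of exponential type," *Bull. Amer. Math. Soc.*, vol. 43, 1937.

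[14] A. Acín, "Statistical distinguishability between unitary operations," *Phys. Rev. Lett.*, vol. 87, 2001.

[15] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[16] S. Karlin and W. J. Studden, *Tchebycheff Systems*. Interscience, 1966.

## Appendix A: Two Arithmetic Lemmas

**Lemma 6.** *Let $s_1,\dots,s_r$ be distinct points with $s_j\in S_{p_j}$, and suppose $|\bigcup_jS_{p_j}|\le k$. Then*

$$\sum_{j=2}^r\frac1{d(s_1,s_j)}\le p_1(k-p_1)+2(r-1)\sum_{i=1}^rp_i.$$

*Proof.* Order $s_2,\dots,s_r$ by increasing distance from $s_1$. Put $k_j=|S_{p_1}\cup\dots\cup S_{p_j}|$ and, for $j\ge2$, $c_j=1/(p_jd(s_1,s_j))$. Since $d(s_1,s_j)\ge1/(p_1p_j)$, we have $c_j\le p_1$. For $i<j$,

$$2d(s_1,s_j)\ge d(s_i,s_j)\ge\frac{\gcd(p_i,p_j)}{p_ip_j},$$

so $c_j\gcd(p_i,p_j)\le2p_i$. Counting the points of $S_{p_j}$ gives $p_j\le k_j-k_{j-1}+\sum_{i<j}\gcd(p_i,p_j)$. Multiplying by $c_j$,

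$$\frac1{d(s_1,s_j)}\le p_1(k_j-k_{j-1})+2\sum_{i<j}p_i.$$

Sum over $j$, using $k_1=p_1$ and $k_r\le k$. ∎

**Lemma 7.** *Fix $m\ge2$ and let $P\ge k\to\infty$. There is an integer $Q=(1/2-o(1))k$ such that every coprime pair $q,q'\in[2,Q]$ is contained in some $\mathcal T\in\mathbb Q_k(m)$.*

*Proof.* Adjoin to $\{q,q'\}$ the $m-2$ smallest primes that do not divide $qq'$. The resulting periods are pairwise coprime and exceed $1$. As $qq'\le k^2$, the added primes are among the first $m+2\log_2k$ primes, so their sum is $o(k)$ uniformly in the pair. Thus $|S_{\mathcal T}|\le2Q+o(k)$, which is at most $k$ for a suitable $Q$. ∎

## Appendix B: Proof of Theorem 1

A trigonometric polynomial of degree at most $n$ is a combination of $e(lt)$ with $|l|\le n$. We first reduce recovery to the construction of a partition of unity.

**Lemma 8.** *Let $g_s$, $s\in S$, be trigonometric polynomials of degree at most $n$ with*

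$$g_s\ge0,\qquad\sum_{s\in S}g_s=1,\qquad g_s(s)=1.\tag{7}$$

*If $L\ge2n+2$, then BP with the Farey dictionary succeeds on $S$.*

*Proof.* Let $\mathbf F\mathbf h=\mathbf 0$ with $\mathbf h\ne\mathbf 0$, and put $\tilde h_\theta=h_\theta e(-(L-1)\theta/2)$. Then $\sum_\theta\tilde h_\theta e(l\theta)=0$ for $0\le l<L$. The polynomial

$$u_s(t)=g_s(t)\,e(n(t-s))\,\frac{1+e(t-s)}2$$

has frequencies in $\{0,\dots,2n+1\}$. By (7), it equals $1$ at $s$ and vanishes on the rest of $S$. Hence $\tilde h_s=-\sum_{\theta\notin S}\tilde h_\theta u_s(\theta)$. In particular $\mathbf h_{S^c}\ne\mathbf 0$, and

$$\|\mathbf h_S\|_1\le\sum_{\theta\notin S}|h_\theta|\sum_{s\in S}g_s(\theta)|\cos\pi(\theta-s)|<\|\mathbf h_{S^c}\|_1.$$

For $\mathbf x$ supported in $S$, it follows that $\|\mathbf x+\mathbf h\|_1\ge\|\mathbf x\|_1-\|\mathbf h_S\|_1+\|\mathbf h_{S^c}\|_1>\|\mathbf x\|_1$. ∎

We obtain the $g_s$ as the outcome probabilities of an elimination procedure. Elimination by pairwise tests is borrowed from the discrimination of unitary operations [14]. Here the order of the tests is chosen so that Lemma 6 controls their total degree.

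*Building blocks.* The Fejér kernel $J_p(t)=|p^{-1}\sum_{l=0}^{p-1}e(lt)|^2$ has degree $p-1$. It satisfies $J_p(0)=1$ and $\sum_{s\in S_p}J_p(t-s)=1$.

For $\alpha\ne\beta$, put $\Delta=d(\alpha,\beta)$, $\ell=\lceil1/(2\Delta)\rceil$, and $\lambda=\sin^2(\pi/(2\ell))/\sin^2(\pi\Delta)\le1$. With $T_\ell$ the Chebyshev polynomial, define

$$U_{\alpha\beta}(t)=\tfrac12+\tfrac12T_\ell\big(1-2\lambda\sin^2\pi(t-\alpha)\big).$$

This has degree $\ell$ and takes values in $[0,1]$. Also $U_{\alpha\beta}(\alpha)=1$, and $U_{\alpha\beta}(\beta)=0$ because $T_\ell(\cos(\pi/\ell))=-1$.

*The procedure.* For a given $t$, perform the following steps.

1. Independently for each $p\in\mathcal T$, draw a point $s\in S_p$ with probability $J_p(t-s)$. Let $C$ be the set of points drawn.
2. While $|C|\ge2$, choose a pair $\alpha,\beta\in C$ at maximal distance, by a fixed rule that does not depend on $t$. Delete $\beta$ with probability $U_{\alpha\beta}(t)$, and delete $\alpha$ otherwise.

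Let $g_s(t)$ be the probability that $s$ is the last point left. If $t\in S_{\mathcal T}$, then $t$ is drawn with probability one and is never deleted. Thus (7) holds for $S=S_{\mathcal T}$.

*The degree.* Each $g_s$ is a finite sum over runs of the procedure, and the probability of a run is a product of trigonometric polynomials. Consider a run in which $s_1$ survives and $s_2,\dots,s_r$ are deleted, where $r\le m$. When $s_j$ is deleted, $s_1$ is present, so the pair being tested is at distance at least $d(s_1,s_j)$. The degree $n$ of the product therefore satisfies

$$2n+2\le2(\sigma-m)+2+\sum_{j=2}^r\Big(\frac1{d(s_1,s_j)}+2\Big)\le2\sigma+\sum_{j=2}^r\frac1{d(s_1,s_j)}.$$

For $m=1$ the last sum is empty. For $m=2$ it is at most $\operatorname{lcm}(p_1,p_2)$. In general, the points $s_j$ were drawn for distinct periods of $\mathcal T$, so Lemma 6 bounds the sum by $k^2/4+2(m-1)\sigma$. Lemma 8 completes the proof. ∎

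## Appendix C: Proof of Theorem 3

We verify (1). The main step is to subtract from an outside atom its component along the nearest atom of $S$ before bounding the inverse Gram matrix.

Put $\eta=H/L\le1/5$ and $\rho=\eta/\pi$. Since $H\ge\pi$, we have $1/L\le\rho$. For each $s\in S$,

$$\sum_{s'\in S\setminus\{s\}}\frac1{L|\sin\pi(s-s')|}\le\rho.\tag{8}$$

Hence $\mathbf G=\mathbf F_S^*\mathbf F_S$ satisfies $\|\mathbf G-\mathbf I\|_{1,1}\le\rho$. It is therefore invertible, with $\|\mathbf G^{-1}\|_{1,1}\le1/(1-\rho)$.

Let $\theta\in\mathcal F_P\setminus S$, and let $s$ be a nearest point of $S$. Put $\delta=d(\theta,s)\ge1/(q(s)P)$ and $u=L\delta$. Translating $\theta$ by an integer changes at most the sign of its atom, so we may assume $|\theta-s|=\delta$. For $s'\in S\setminus\{s\}$, write $a=\pi(s-s')$ and $b=\pi(\theta-s')$. Since $d(\theta,s')\ge\delta$,

$$|\sin a|\le|\sin b|+\sin\pi\delta\le2|\sin b|.\tag{9}$$

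If $u>1$, then $|D(\delta)|\le1/(2u)<1/2$. By (8) and (9), $\|\mathbf F_S^\dagger\mathbf f_\theta\|_1\le(1/2+2\rho)/(1-\rho)<1$.

Now let $u\le1$, so that $D(\delta)\ge0$. Put $\mathbf v=\mathbf F_S^*(\mathbf f_\theta-D(\delta)\mathbf f_s)$. Then $v_s=0$, and

$$v_{s'}=\big[D(\theta-s')-D(s-s')\big]+(1-D(\delta))D(s-s').$$

By (8) and (9), the bracket has absolute value at most

$$\frac{|\sin Lb-\sin La|}{L|\sin a|}+\frac{|\sin a-\sin b|}{L|\sin a||\sin b|}\le(1+2\rho)\frac{\pi\delta}{|\sin a|}.$$

The vector $\mathbf F_S^\dagger\mathbf f_\theta$ is $D(\delta)$ times the coordinate vector at $s$, plus $\mathbf G^{-1}\mathbf v$. Therefore

$$\|\mathbf F_S^\dagger\mathbf f_\theta\|_1\le D(\delta)+\frac{(1+2\rho)\delta H(s)+\rho(1-D(\delta))}{1-\rho}.$$

This is less than $1$ if $(1-2\rho)(1-D(\delta))>(1+2\rho)\delta H(s)$.

The number $D(\delta)$ is the mean of $\cos\big(2\pi(n-\frac{L-1}2)\delta\big)$ over $0\le n<L$. From $1-\cos x\ge\frac{x^2}2(1-\frac{x^2}{12})$ we get

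$$1-D(\delta)\ge\frac{\pi^2}6(L^2-1)\delta^2\Big(1-\frac{\pi^2u^2}{12}\Big).$$

With $\kappa=(1-\rho^2)(1-2\rho)/(1+2\rho)$, it thus suffices to show that

$$\frac{\pi^2}6\,\kappa\,L\,u\Big(1-\frac{\pi^2u^2}{12}\Big)>H(s).\tag{10}$$

*Case $\eta\le u\le1$.* The function $u(1-\pi^2u^2/12)$ is concave on this interval and is at least $0.88\eta$ at both endpoints. Also $\rho\le1/(5\pi)$ gives $\pi^2\kappa/6>1.25$. The left side of (10) therefore exceeds $L\eta=H$.

*Case $u<\eta$.* Here

$$\kappa\Big(1-\frac{\pi^2u^2}{12}\Big)\ge1-4\rho-\rho^2-\frac{\pi^2\eta^2}{12}\ge1-\frac{4\eta}\pi-\eta^2>(1-\eta)^2.$$

Since $u\ge L/(q(s)P)$, the left side of (10) exceeds $\pi^2(L-H)^2/(6q(s)P)$. By (5), this is at least $\Gamma/q(s)\ge H(s)$. ∎

## Appendix D: Proof of Theorem 4

### 1) The threshold of BP

The upper bounds follow from Theorem 1.

Let $m=1$, $P>k$, $L\le2k-1$, and $n_0=\lfloor(L-1)/2\rfloor$. The combs $p^{-1}\sum_{a=0}^{p-1}e(a(n-n_0)/p)$ for $p=k$ and $p=k+1$ agree on $0\le n<L$. Their Farey coefficient vectors are distinct, and both have $\ell_1$-norm $\sqrt L$. So BP fails on $S_k$.

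Now let $m\ge2$. The obstruction is a pair of close frequencies with opposite signs, as in the continuous setting [15]. The added difficulty is that a dual certificate is bounded only on $\mathcal F_P$, whose gaps can be much longer than $1/L$.

Suppose BP succeeds on $\mathbb Q_k(m)$ at a length $L\le k^2$. Fix $0<\epsilon<1/4$. Put $n=\lceil\epsilon k^2\rceil$ and $h=\epsilon/k^2$, and take $Q$ from Lemma 7.

*Filling the long gaps.* A gap of $\mathcal F_P$ whose smaller endpoint denominator is $q$ has length less than $2/(qP)$. There are at most $2q$ such gaps, and they can be longer than $h$ only if $q<2/(hP)$. The gaps longer than $h$ thus have total length at most $8/(hP^2)$. Hence there is a set $X$ with

$$|X|\le\frac8{(hP)^2}=\frac{8k^4}{\epsilon^2P^2}=o(k^2)$$

such that every gap of $\mathcal F_P\cup X$ has length at most $h$.

*A multiplier vanishing on $X$.* In $\operatorname{span}\{e(lt):0\le l<n\}\subset L^2[0,1]$, let $V$ be the subspace of functions vanishing on $X$. Its codimension is at most $|X|$. Choose an orthonormal basis $\psi_1,\dots,\psi_n$ of the whole span that extends a basis of $V$. Then $\sum_i|\psi_i|^2=n$ identically. Define

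$$R=\frac1n\sum_{\psi_i\in V}|\psi_i|^2.$$

This polynomial has degree less than $n$, takes values in $[0,1]$, and vanishes on $X$. Applying the large sieve to the remaining basis functions gives

$$\sum_{\theta\in\mathcal F_Q}(1-R(\theta))\le\frac{|X|(n+Q^2)}n=o(k^2).$$

There are $\Omega(\epsilon^2k^2)$ coprime pairs in $((1-\epsilon)Q,Q]^2$. Each is the pair of denominators of two consecutive points of $\mathcal F_Q$, and each point has only two neighbors. By averaging, there are consecutive points $0<\alpha<\beta<1$ with

$$\beta-\alpha\le\frac1{(1-\epsilon)^2Q^2},\qquad R(\alpha),R(\beta)\ge1-o(1).$$

*The certificate.* By Lemma 7, BP recovers the representation $\mathbf f_\alpha-\mathbf f_\beta$. By convex duality, there is $\mathbf c\in\mathbb C^L$ such that $f(t)=\operatorname{Re}(\mathbf f_t^*\mathbf c)$ satisfies $f(\alpha)=1$, $f(\beta)=-1$, and $|f|\le1$ on $\mathcal F_P$.

Let $g=fR$. Its angular frequencies are bounded by $\tau=\pi(L+2n)$. The function $|g|$ is $1$-periodic and is at most $1$ on $\mathcal F_P\cup X$. Its maximum $M$ is attained within $h/2$ of this set, and $\tau h/2\le\pi\epsilon$ for large $k$. The Bernstein–Szegő inequality gives $M\cos\pi\epsilon\le1$. Applying it again between $\alpha$ and $\beta$,

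$$\tau(\beta-\alpha)\ge2\arcsin\big((1-o(1))\cos\pi\epsilon\big)=\pi(1-2\epsilon)-o(1).$$

Thus $L\ge(1-2\epsilon-o(1))(1-\epsilon)^2Q^2-2n$. Since $\epsilon$ is arbitrary, $L\ge(1/4-o(1))k^2$.

### 2) The upper bounds for OMP

We use $1/x\le\pi/\sin\pi x\le1/x+2$ for $0<x\le1/2$.

For $S=S_p$ with $p\ge2$, this gives $H(s)=2p\log p+O(p)$ for every $s$. On $\mathbb Q_k(1)$ we therefore have $H=O(k\log k)$ and $\Gamma\le(2+o(1))k^2\log k$. The case $p=1$ is immediate, as (1) holds there for all $L\ge2$.

Let $m\ge2$ and $s\in S_{\mathcal T}$. For each $p\in\mathcal T$, the $j$-th nearest point of $S_p\setminus\{s\}$ is at distance at least $(j-1)/(2p)$ from $s$. The points with $j\ge2$ thus contribute $O(k\log k)$ to $H(s)$ in total. To the at most $m$ distinct nearest points, apply Lemma 6 with $s_1=s$ and $p_1=q(s)$. This gives

$$H(s)\le q(s)(k-q(s))+O(k\log k).\tag{11}$$

Since $q^2(k-q)\le4k^3/27$, we obtain $H=O(k^2)$ and $\Gamma\le(4/27+o(1))k^3$.

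Substituting these estimates in (5) gives both upper bounds.

### 3) The lower bounds for OMP and for condition (3)

For $m=1$, take $\mathcal T=\{p_1\}$ with $p_1=k$, and put $a=1$. For $m\ge2$, let $\mathcal T$ consist of the first $m-2$ primes and of primes $p_1\sim2k/3$ and $p_2\sim k/3$, with total sum at most $k$. In this case choose $0<a<p_1$ with $ap_2\equiv1\pmod{p_1}$.

Put $S=S_{\mathcal T}$, $s=a/p_1$, and $\Lambda=\operatorname{lcm}(\mathcal T)$. For $m=1$ we have $H(s)\sim2k\log k$. For $m\ge2$, the point $s$ is at distance $1/(p_1p_2)$ from $S_{p_2}$, so (11) gives $H(s)\sim2k^2/9$.

Choose $q\in(P-p_1,P]$ with $aq\equiv1\pmod{p_1}$. Put $\delta=1/(p_1q)$ and $\theta=s-\delta$. Then $\theta$ has denominator $q>k$, so $\theta\in\mathcal F_P\setminus S$. In both cases,

$$\delta\sim\frac1{p_1P},\qquad\gamma:=\delta H(s)\to0,\qquad\Lambda=O(H(s)).$$

*OMP.* Let $L$ be the largest multiple of $\Lambda$ that is strictly less than

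$$L_1=\frac{\sqrt6}\pi\sqrt{\frac{H(s)}{\delta(1+2\gamma)}}.$$

Since $\Lambda/L_1=O(\sqrt\gamma)$, we have $L\sim L_1$. The number $u=L\delta$ satisfies $\pi^2u^2/6<\gamma/(1+2\gamma)$. At this length $\mathbf F_S$ has orthonormal columns, and $|\sin\pi L(\theta-s')|=\sin\pi u$ for all $s'\in S$. For $s'\ne s$,

$$|\sin\pi(\theta-s')|\le|\sin\pi(s-s')|+\pi\delta\le(1+\gamma)|\sin\pi(s-s')|.$$

Consequently,

$$\|\mathbf F_S^\dagger\mathbf f_\theta\|_1\ge\frac{\sin\pi u}{\pi u}\Big(1+\frac\gamma{1+\gamma}\Big)\ge\Big(1-\frac{\pi^2u^2}6\Big)\frac{1+2\gamma}{1+\gamma}>1.$$

So OMP fails at length $L\sim\frac{\sqrt6}\pi\sqrt{p_1PH(s)}$. This matches both upper bounds.

*Condition (3).* Put $L_2=\pi^{-1}(3H(s)/\delta^2)^{1/3}$. Then $\Lambda/L_2=O(\gamma^{2/3})\to0$. For each $s'\in S\setminus\{s\}$, the mean of $\sin^2\pi L(s-s')$ over any $\Lambda$ consecutive integers $L$ is $1/2$. Since $|\sin x|\ge\sin^2x$, some integer $L\in(L_2-\Lambda,L_2]$ satisfies

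$$\nu_{k,m}\ge\sum_{s'\in S\setminus\{s\}}|D(s-s')|\ge\frac{H(s)}{2\pi L}\ge\frac{\pi^2L^2\delta^2}6.$$

Also $\zeta_{k,m}\ge D(\delta)\ge1-\pi^2L^2\delta^2/6$. So (3) fails at a length $L\sim L_2$, and $L_2$ has the order stated in the theorem. ∎

## Appendix E: Proof of Theorem 5

The proof is an alternation argument of the kind used for Chebyshev systems [16].

*Signs of linear relations.* All vectors $\mathbf f_t$ lie in the space $E=\{\mathbf v\in\mathbb C^L:v_{L-1-n}=\overline{v_n}\}$, which has real dimension $L$. Any $L$ of them with distinct $t\in[0,1)$ are linearly independent, by the Vandermonde determinant. For $0\le t_0<\dots<t_L<1$, the unique relation up to scale is

$$\sum_{i=0}^Lg_i\mathbf f_{t_i}=\mathbf 0,\qquad g_i=\prod_{j\ne i}\frac1{\sin\pi(t_i-t_j)}.\tag{12}$$

To see this, put $z_i=e(t_i)$. Lagrange interpolation gives $\sum_iz_i^l/\prod_{j\ne i}(z_i-z_j)=0$ for $0\le l<L$. The denominator equals $e((L-1)t_i/2)/g_i$ times a constant independent of $i$, which proves (12). The coefficients $g_i$ are nonzero and alternate in sign.

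*An extremal set.* Suppose (6) fails. Then $\Theta=\mathcal F_Q\setminus\{0\}$ has at least $2L+2$ points. Let

$$\|\mathbf z\|_\circ=\sum_{q\ge2}\|\mathbf z_{I_q}\|_{(q)},\qquad w_\theta=\|\mathbf b_\theta\|_\circ\quad(\theta\in\Theta),$$

with $\mathbf b_\theta$ as in (2). Each $w_\theta$ is positive because the corresponding exponential is not constant.

Minimize $\sum_{\theta\in\Theta}w_\theta|c_\theta|$ over real vectors $\mathbf c$ with $\sum_{\theta\in\Theta}c_\theta\mathbf f_\theta=\mathbf f_0$. This linear program is feasible, and it has a basic optimal solution whose support $A$ has at most $L$ points. Since any $L$ atoms are independent, $|A|=L$. By (12), applied to $\{0\}\cup A$, the signs of $c_a$ alternate along $A$. Duality gives a real linear functional $\lambda$ on $E$ with

$$|\lambda(\mathbf f_\theta)|\le w_\theta\quad(\theta\in\Theta),\qquad\lambda(\mathbf f_a)=w_a\operatorname{sgn}c_a\quad(a\in A).$$

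*A pair outside $A$.* At least $L+2$ points of $\Theta$ lie in the $L+1$ intervals of $(0,1)\setminus A$. So two consecutive points $\alpha<\beta$ of $\Theta$ both lie outside $A$. Let $A'$ be $A$ without its largest point, and let $(g_t)$ be the relation (12) on the $L+1$ points of $A'\cup\{\alpha,\beta\}$.

Since $\alpha$ and $\beta$ are adjacent, the signs of $g_a$ still alternate along $A'$. All products $g_a\lambda(\mathbf f_a)$ with $a\in A'$ thus have the same sign, and

$$\sum_{a\in A'}w_a|g_a|=\Big|\sum_{a\in A'}g_a\lambda(\mathbf f_a)\Big|=\big|g_\alpha\lambda(\mathbf f_\alpha)+g_\beta\lambda(\mathbf f_\beta)\big|\le w_\alpha|g_\alpha|+w_\beta|g_\beta|.\tag{13}$$

*Failure of recovery.* Put

$$\mathbf x=g_\alpha\mathbf b_\alpha+g_\beta\mathbf b_\beta,\qquad\mathbf x'=-\sum_{a\in A'}g_a\mathbf b_a.$$

Then $\mathbf K\mathbf x=\mathbf K\mathbf x'$ by (2), and $\mathbf x\ne\mathbf x'$ because $\mathbf B$ is invertible. The denominators $q,q'\in[2,Q]$ of the Farey neighbors $\alpha,\beta$ are coprime. Hence $S_q\cap S_{q'}=I_1$, and $\|\mathbf x\|_\circ=w_\alpha|g_\alpha|+w_\beta|g_\beta|$. By (13) and the triangle inequality, $\|\mathbf x'\|_\circ\le\|\mathbf x\|_\circ$.

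Subtract the $I_1$-component of $\mathbf x'$ from both vectors. They remain distinct and give the same data, and $\mathbf x$ remains supported in $S_q\cup S_{q'}$. Now

$$\|\mathbf x'\|=\|\mathbf x'\|_\circ\le\|\mathbf x\|_\circ\le\|\mathbf x\|.$$

So $\mathbf x$ is not the unique minimizer. This contradiction proves (6).

Finally, success of OMP implies success of BP. By Lemma 7, success of BP on $\mathbb Q_k(m)$ implies the hypothesis of the theorem for the $\ell_1$-norm, with $Q=(1/2-o(1))k$. The last assertion follows from $\Phi(Q)\sim3Q^2/\pi^2$. ∎
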